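\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Cone}{\mathbb C_1}
\newcommand{\HH}{\mathbf H}
\newcommand{\UU}{\mathbf U_r}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}
\title{Deterministic Identification in Gaussian MIMO Channels with a Single RF Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic identification over a known, static, real Gaussian MIMO channel of rank $r$ with a per-antenna peak constraint. The receiver has one radio-frequency (RF) chain, so it observes one linear combination of its antennas per channel use. Its beams are deterministic and non-adaptive, but may depend arbitrarily on time and on the message being tested. On the scale $M=2^{(n\log n)R}$, we prove that the capacity lies between $(r+1)/4$ and $\min\{r/2,(r+5)/4\}$. One chain therefore exceeds the rate $r/4$ that Salariseddigh and Deppe obtained with the whole array, and it can exceed that rate by at most $5/4$, whatever the rank. We also find the exact capacity for three other steering rules. It is $1/2+b$ for a dictionary of $n^b$ beams with $b\le(r-1)/4$, it is $(r+1)/4$ for beams that are Lipschitz in the expected signal, and it is $r/2$ for randomized beams.
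\end{abstract}

\section{Introduction}

An identification receiver is given a message and must decide whether that message was sent \cite{AD}. Over Gaussian channels, deterministic identification (DI) codes of length $n$ can have $2^{(n\log n)R}$ messages \cite{SPBD}. For a multiple-input multiple-output (MIMO) channel of rank $r$, Salariseddigh and Deppe \cite{SD} proved that the best rate lies between $r/4$ and $r/2$. They interpret the factor $r$ as the counterpart of the multiplexing gain in message transmission.

In transmission, that gain requires hardware. A receiver that combines its antennas in the analog domain and digitizes one output, as large arrays often do \cite{Heath}, sees a scalar channel. An identification receiver is in a different position. It knows which codeword it is looking for, so it can point its beam at the place where each symbol of that codeword should arrive. We ask how much of the factor $r$ it can keep in this way.

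The answer is $r/4$, up to an additive constant:
\[
\frac{r+1}{4}\;\le\;\Cone(\HH)\;\le\;\frac{r+5}{4}.
\]
Here $\Cone(\HH)$ is the DI capacity with one chain and deterministic, non-adaptive beams. The lower bound uses maximum-ratio combining matched to the tested codeword. The upper bound is our main contribution. It allows arbitrary codewords, arbitrary beam sequences and arbitrary processing of the $n$ outputs. For $r\ge6$ it is strictly below the capacity $r/2$ of the whole array. Randomized beams recover $r/2$, so at large rank randomness at the receiver almost doubles the capacity.

\subsection{Related Works}

The scalar Gaussian DI rate was raised from $1/4$ to $3/8$ in \cite{Galaxy}, and to the capacity $1/2$ by Colomer, Deppe, Boche and Winter \cite{CDBW}. Their layered codes give $r/2$ for the whole array after a routine adaptation to the peak constraint (Lemma~\ref{lem:layers}), and we do not count this as new. Their single-layer code is tested with one linear functional, which one chain can compute. Existing methods thus give $\max\{1/2,r/4\}\le\Cone(\HH)\le r/2$. We know of no earlier DI converse that uses a limit on the number of chains.

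In one channel use, a signal point and a beam define a hyperplane of signals that the receiver confuses with that point. For $r=2$ this leads to the minimal distance problem for points and lines. Cohen, Pohoata and Zakharov \cite{CPZ} proved that at most $\delta^{-3/2-o(1)}$ incident point--line pairs in the unit square can have every point $\delta$-far from all the other lines, and Pohoata \cite{Poh} showed that the exponent is sharp. We use the coordinates and rescalings of \cite{CPZ}, but not their theorem.

A bound for one channel use does not bound the capacity, because a codeword need only avoid another codeword's hyperplanes at some of the $n$ times. Moreover, avoidance is a directed relation. The problem is therefore akin to a Sperner capacity \cite{GKV}, to which the bounds of Delsarte \cite{Del} and Lov\'asz \cite{Lov} do not apply directly. A similar obstacle arises for sets whose differences avoid squares modulo a product of many primes \cite{FG}. We keep their idea of a positive definite kernel, and split the kernel into non-Hermitian pieces whose relative norms are small enough to survive $n$ tensor powers. Positivity is proved through the Schr\"odinger representation of the Heisenberg group \cite{Fol} and a Mellin transform, an approach suggested by the operator inequalities in \cite{CS}. The constant-sum device in our code is of the kind used in \cite{Beh,GKV}.

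\subsection{Notations}

We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $\ln_+=\max\{\ln,0\}$. The Euclidean norm of a real or complex vector is $|\cdot|$, and the operator norm is $\|\cdot\|$. For a positive definite matrix $P$, put $\|E\|_P=\|P^{-1/2}EP^{-1/2}\|$. The Fourier transform is $\widehat h(T)=\int_\R h(\tau)e^{i\tau T}d\tau$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{System Model}

\subsection{Channel and Inputs}

We use the channel of \cite{SD}:
\[
\mathbf Y_t=\HH\mathbf c_t+\mathbf Z_t,\qquad \|\mathbf c_t\|_\infty\le\sqrt{P_{\max}},\qquad t=1,\dots,n.
\]
The matrix $\HH\in\R^{N_R\times N_T}$ is fixed and known, and has rank $r\ge1$. The noise vectors are independent with law $\mathcal N(0,\sigma^2\mathbf I)$, and $\sigma,P_{\max}>0$.

Let $\HH=\UU\boldsymbol\Sigma_r\mathbf V_r\tr$ be the reduced singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We call $x=\UU\tr\HH\mathbf c\in\R^r$ the \emph{signal} of the input $\mathbf c$, so that $\HH\mathbf c=\UU x$. Every admissible input has $|x|\le\sigma_1\sqrt{N_TP_{\max}}$. Conversely, every $x$ with
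\[
|x|\le A\triangleq\sigma_r\sqrt{P_{\max}}
\]
is the signal of the admissible input $\mathbf V_r\boldsymbol\Sigma_r^{-1}x$.

\subsection{Single-Chain Receiver}

A \emph{beam} is a unit vector in $\R^{N_R}$. To test message $j$, the receiver uses beams $w_{j,1},\dots,w_{j,n}$, fixed before the block begins. It observes only
\[
O_j=(w_{j,t}\tr\mathbf Y_t)_{t=1}^n\in\R^n.
\]
Whichever codeword is sent, $O_j$ is Gaussian with covariance $\sigma^2\mathbf I_n$.

\section{Coding Scheme and Preliminaries}

\begin{definition}[Single-Chain Code]
An $(n,M,e_1,e_2)$-code assigns to each of $M$ messages $j$ an admissible codeword $(\mathbf c_{j,t})_t$, beams $(w_{j,t})_t$ and a measurable set $\mathcal D_j\subseteq\R^n$, such that
\[
\Pr(O_j\notin\mathcal D_j\mid j\text{ sent})\le e_1,\qquad
\Pr(O_j\in\mathcal D_j\mid i\text{ sent})\le e_2\quad(i\ne j).
\]
We write $x_{j,t}$ for the signal of $\mathbf c_{j,t}$.
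\end{definition}

\begin{definition}[Single-Chain Capacity]
$\Cone(\HH)$ is the supremum of the rates $R$ such that, for all $e_1,e_2>0$ and all large $n$, there is such a code with $M\ge2^{(n\log n)R}$.
\end{definition}

The next lemma is the layered construction of \cite{CDBW}, placed inside a cube. It is used only for achievability, and Appendix~\ref{app:layers} proves it for completeness.

\begin{lemma}[Layered Sets]\label{lem:layers}
Fix integers $k,L\ge1$ and a bounded interval $I$ of positive length. For large $n$ there is a set $\mathcal A\subset I^{kn}$ with
\[
\log|\mathcal A|\ge\tfrac k2\bigl(1-2^{-L}-o(1)\bigr)\,n\log n
\]
such that each $a\in\mathcal A$ has orthonormal vectors $h_1(a),\dots,h_L(a)$ satisfying
\[
\max_l|\langle h_l(a),a'-a\rangle|\ge\log n\qquad\text{for all }a'\in\mathcal A\setminus\{a\}.
\]
\end{lemma}

\section{Main Results}

\subsection{Capacity Theorems}

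\begin{theorem}\label{thm:main}
For a channel of rank $r\ge1$ and one RF chain with deterministic, non-adaptive beams,
\[
\frac{r+1}{4}\le\Cone(\HH)\le\min\Bigl\{\frac r2,\frac{r+5}{4}\Bigr\}.
\]
Moreover, for fixed $e_1+e_2<1$, every $(n,M,e_1,e_2)$-code satisfies
\begin{equation}\label{eq:strong}
\log M\le\frac{r+5}{4}\,n\log n+O(n\log\log n).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:variants}
Under the following steering rules, the single-chain capacity is known exactly.
\begin{enumerate}
\item If all beams must come from a set of at most $n^b$ vectors chosen by the code designer, where $0\le b\le(r-1)/4$, the capacity is $1/2+b$.
\item If $|w_{i,t}-w_{j,t}|\le K|x_{i,t}-x_{j,t}|$ must hold for all $i,j,t$, with some $K$ independent of $n$, the capacity is $(r+1)/4$.
\item If the beams and decoding sets may depend on an independent random seed held by the receiver, and errors are averaged over the seed, the capacity is $r/2$.
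\end{enumerate}
\end{theorem}

Subsections~\ref{sec:conv} and \ref{sec:ach} prove Theorem~\ref{thm:main}, and Subsection~\ref{sec:var} proves Theorem~\ref{thm:variants}.

\subsection{Converse Proof via a Positive Definite Kernel}\label{sec:conv}

Two Gaussian laws with covariance $\sigma^2\mathbf I$ and means at distance $s$ have total variation distance at most $s/(\sigma\sqrt{2\pi})$. Put $d=\sigma\sqrt{2\pi}(1-e_1-e_2)$ and $u_{j,t}=\UU\tr w_{j,t}$. Every code then satisfies
\begin{equation}\label{eq:sep}
\sum_{t=1}^n\langle u_{j,t},x_{i,t}-x_{j,t}\rangle^2\ge d^2\qquad(i\ne j).
\end{equation}
Since $|u_{j,t}|\le1$, the signal sequences are $d$-separated in a ball of radius $C\sqrt n$ in $\R^{rn}$. As in \cite{SD}, comparing volumes gives
\begin{equation}\label{eq:pack}
M\le(C\sqrt n)^{rn}.
\end{equation}
This proves the bound $r/2$, and also \eqref{eq:strong} for $r\le5$. From now on $r\ge6$ and $m=r-1$.

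A \emph{flag} is a triple $g=(y,p,z)\in\R^m\times\R^m\times\R$. It represents the point $(y,z)$ together with the hyperplane of slope $p$ through it. The height of the point of $g'$ above the hyperplane of $g$ is
\[
f(g,g')=z'-z-\langle p,y'-y\rangle .
\]
The following lemma concerns a single channel use.

\begin{lemma}[Kernel Decomposition]\label{lem:kernel}
There are constants $\rho\in(0,1]$ and $c,C>0$, depending only on $m$, such that the following holds for all large $B$, with $\ell=\ln B$. Let $\cG$ be a set of at most $B^{6m+3}$ flags of norm at most $\rho$. Then there are complex matrices $P_0,\dots,P_J$ indexed by $\cG$ and numbers $d_0,\dots,d_J>0$ such that $P=\sum_kP_k$ is Hermitian positive definite and
\begin{itemize}
\item[(i)] $P_k(g,g')=0$ whenever $f(g,g')^2>d_k$;
\item[(ii)] $\sum_k\|P_k\|_P\le C\ell$ and $\sum_kd_k\|P_k\|_P\le C\ell^8B^{-2}$;
\item[(iii)] $\sum_k|P_k(g,g)|\le W\triangleq C\ell^2B^{m/2+3}$ for every $g$;
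\item[(iv)] $P\succeq\phi\phi^*$ for a vector $\phi$ with $|\phi(g)|\ge c$ for every $g$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

\textbf{From codewords to flags.}
Keep a fraction at least $r^{-n}$ of the messages so that, for each $t$, one fixed coordinate of $u_{j,t}$ has the largest modulus for all remaining $j$. Let $M'$ be the number of these messages. Reorder the coordinates at time $t$ so that this coordinate comes last. Then $u_{j,t}=s_{j,t}(-p_{j,t},1)$ with $|s_{j,t}|\le1$ and $\|p_{j,t}\|_\infty\le1$. Write $x_{j,t}=(y_{j,t},z_{j,t})$ and $g_{j,t}=(y_{j,t},p_{j,t},z_{j,t})$. By \eqref{eq:sep}, $\sum_tf(g_{j,t},g_{i,t})^2\ge d^2$.

These flags lie in a fixed bounded set. The map $(y,p,z)\mapsto(sy,sp,s^2z)$ multiplies $f$ by $s^2$, and for a small constant $s$ it brings all of them into the ball of radius $\rho/2$. Now round them to the lattice $n^{-1}\mathbb Z^{2m+1}$. This changes each vector $(f(g_{j,t},g_{i,t}))_t$ by $O(n^{-1/2})$ in norm. For large $n$ we may therefore assume that all flags lie in the set $\cG$ of lattice points of norm at most $\rho$, and that
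\begin{equation}\label{eq:flagsep}
\sum_{t=1}^nf(g_{j,t},g_{i,t})^2\ge d_*\qquad(i\ne j)
\end{equation}
for a constant $d_*>0$. In particular, the sequences $g_j\in\cG^n$ are distinct.

\textbf{Tensor powers.}
Apply Lemma~\ref{lem:kernel} with $B=\sqrt n(\ln n)^5$. This is allowed because $|\cG|\le(2n+1)^{2m+1}\le B^{6m+3}$. By (ii),
\[
\varepsilon\triangleq n\sum_kd_k\|P_k\|_P=O\bigl((\ln n)^{-2}\bigr).
\]
Let $v\in\mathbb C^{\cG^n}$ vanish off the code, and let $v(g_j)$ have modulus one and the phase of $\phi^{\otimes n}(g_j)$. For $\operatorname{Re}\zeta\ge0$ define
\[
F(\zeta)=v^*\Bigl(\sum_ke^{-\zeta d_k}P_k\Bigr)^{\otimes n}v .
\]
Property (iv) gives $P^{\otimes n}\succeq(\phi\phi^*)^{\otimes n}$, so
\begin{equation}\label{eq:F0}
F(0)\ge M'^2c^{2n}.
\end{equation}
Multiply the matrix in parentheses by $P^{-1/2}$ on both sides. Since $|e^{-\zeta d_k}-1|\le|\zeta|d_k$, the result is within $\varepsilon|\zeta|/n$ of the identity. Its norm is also at most $C\ell$. Hence
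\begin{equation}\label{eq:Fbounds}
|F(\zeta)-F(0)|\le(e^{\varepsilon|\zeta|}-1)F(0),\qquad |F(\zeta)|\le(C\ell)^nF(0).
\end{equation}

We claim that $F(0)\le10M'W^n$ for large $n$. Suppose not. Expand $F$ as a sum over ordered pairs of messages. By (iii), the pairs with $i=j$ contribute at most $M'W^n<F(0)/10$ in modulus. Let $F_1(\zeta)$ be the contribution of the other pairs, divided by $F(0)$. It is a finite sum of constant multiples of
\[
\exp\Bigl(-\zeta\sum_td_{k_t}\Bigr)\prod_tP_{k_t}(g_{j,t},g_{i,t}),\qquad i\ne j .
\]
By (i) and \eqref{eq:flagsep}, every nonzero term has $\sum_td_{k_t}\ge d_*$. Thus $e^{d_*\zeta}F_1(\zeta)$ is entire and bounded on the right half-plane. By \eqref{eq:Fbounds}, at the point of the imaginary axis with ordinate $s$ its modulus is at most $2\exp(\min\{\varepsilon|s|,n\ln(C\ell)\})$.

The logarithm of the modulus of a bounded holomorphic function is at most the Poisson integral of its boundary values. At $\zeta_0=2/d_*$ this gives
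\[
2+\ln|F_1(\zeta_0)|\le\ln2+\frac1\pi\int_\R\frac{\zeta_0\min\{\varepsilon|s|,n\ln(C\ell)\}}{\zeta_0^2+s^2}\,ds .
\]
The range $|s|\le n^2$ contributes $O(\varepsilon\ln n)=o(1)$ to the integral, and the rest contributes $O(\ln(C\ell)/n)=o(1)$. So $|F_1(\zeta_0)|\le2e^{-2}+o(1)$. But the first bound in \eqref{eq:Fbounds} gives $|F_1(\zeta_0)|\ge9/10-o(1)$. This contradiction proves the claim.

Together with \eqref{eq:F0}, the claim yields $M\le r^nM'\le10(rW/c^2)^n$. Finally,
\[
\log W=\frac12\Bigl(\frac m2+3\Bigr)\log n+O(\log\log n)=\frac{r+5}{4}\log n+O(\log\log n).
\]
This proves \eqref{eq:strong} and the upper bound of Theorem~\ref{thm:main}. \qed

\subsection{Achievable Coding Scheme with Matched Beams}\label{sec:ach}

Fix $L\ge1$, and fix $b$ with either $b=0$ or $0<b<(r-1)/4$. A message consists of a sequence of amplitudes and a sequence of directions.

\textbf{Amplitudes.}
Take $\mathcal A\subset[A/2,A]^n$ from Lemma~\ref{lem:layers}. At the cost of a factor $O(n)$ in size, assume that the sums $\sum_ta_t$ of its members differ by at most one.

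\textbf{Directions.}
If $b=0$, let $\mathcal S$ consist of one constant sequence of unit vectors in $\R^r$. Otherwise, choose greedily a set $\mathcal U$ of $\lfloor n^b\rfloor$ unit vectors in $\R^r$ at mutual distance at least $\theta=cn^{-b/(r-1)}$. Let $\mathcal S\subset\mathcal U^n$ be a maximal set with Hamming distance at least $n/\log n$.

\textbf{Encoding and decoding.}
Message $(a,s)\in\mathcal A\times\mathcal S$ is sent with the admissible signals $x_t=a_ts_t$. To test it, the receiver uses the beams $\UU s_t$, observes $O$, and accepts if
\begin{equation}\label{eq:test}
\sum_t(O_t-a_t)\ge-\sqrt n\log n
\quad\text{and}\quad
\max_l|\langle h_l(a),O-a\rangle|\le\tfrac12\log n .
\end{equation}
If $(a',s')$ was sent, then $O_t$ has mean $a'_t\langle s_t,s'_t\rangle$.

\textbf{Rate Analysis.}
For $b>0$, maximality gives $|\mathcal S|\ge2^{-n}|\mathcal U|^{n-n/\log n}$. In both cases the number of messages therefore satisfies
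\[
\log M\ge\bigl(\tfrac12(1-2^{-L})+b-o(1)\bigr)\,n\log n .
\]

\textbf{Type I Error.}
If $(a,s)$ was sent, $O-a$ is white noise. By Chebyshev's inequality, \eqref{eq:test} fails with probability at most $(4L+1)\sigma^2/\log^2n$.

\textbf{Type II Error.}
Suppose $(a',s')\ne(a,s)$ was sent. If $s'=s$, one of the statistics $\langle h_l(a),O-a\rangle$ has a mean of modulus at least $\log n$. If $s'\ne s$, every misaligned beam lowers the mean output, and
\[
\mathbb E\sum_t(O_t-a_t)\le1-\frac12\sum_ta'_t|s_t-s'_t|^2\le1-\frac{A\theta^2n}{4\log n}\le-2\sqrt n\log n
\]
for large $n$, because $2b/(r-1)<1/2$. In both cases the receiver accepts with probability at most $4\sigma^2/\log^2n$.

Letting $L\to\infty$ shows that every rate below $1/2+b$ is achievable. Letting $b$ tend to $(r-1)/4$ completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Other Steering Rules}\label{sec:var}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
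1) The code above uses at most $n^b$ beams, and the endpoint $b=(r-1)/4$ follows by monotonicity. Conversely, there are at most $n^{bn}$ beam sequences. By \eqref{eq:sep}, messages that share a beam sequence have $d$-separated mean outputs in a ball of radius $C\sqrt n$ in $\R^n$. Hence $M\le n^{bn}(C\sqrt n)^n$.

2) In the code above the beam is $\UU x/|x|$ with $|x|\ge A/2$, so $K=4/A$ suffices. For the converse, put $\delta=n^{-1/4}/\log n$. At each time, divide the messages into $O(\delta^{-r})$ groups whose signals have diameter at most $\delta$. In each group pick a member $j_0$, and subdivide the group according to $\langle u_{j_0,t},x_{j,t}\rangle$, using $O(1/\delta)$ intervals of length $\delta^2$. Two messages in the same class satisfy $|\langle u_{j,t},x_{i,t}-x_{j,t}\rangle|\le(1+K)\delta^2$. Since $n\delta^4\to0$, \eqref{eq:sep} forbids two messages from sharing a class at all times. Hence $M\le(C\delta^{-r-1})^n$, which is the rate $(r+1)/4$.

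3) A randomized receiver is a randomized test on the whole output. So the signal sequences are still $d$-separated, and \eqref{eq:pack} holds. For achievability, use as signal sequences the set of Lemma~\ref{lem:layers} with $k=r$ and $I=[0,A/\sqrt r]$. To test $a$, draw $\xi$ uniformly from the unit sphere of $\R^L$ and form the unit vector $h=\sum_l\xi_lh_l(a)$, with blocks $h^{(t)}\in\R^r$. Use a beam parallel to $\UU h^{(t)}$ at time $t$, and add the outputs with weights $|h^{(t)}|$. If $a'$ was sent, the sum has law $\mathcal N(\langle h,a'\rangle,\sigma^2)$. Accept if it is within $\sqrt{\log n}$ of $\langle h,a\rangle$. For $a'\ne a$, the variable $\langle h,a'-a\rangle$ is distributed as $\xi_1$ times a number that is at least $\log n$. Both errors therefore tend to zero uniformly. Let $L\to\infty$.
\end{proof}

\section{Conclusions and Perspectives}

With one RF chain and a fixed beam, the DI capacity is $1/2$ at every rank. Steering the beam according to the tested message adds one bit of identification for each bit of beam control, until the rate reaches $(r+1)/4$. Beyond that point, no deterministic, non-adaptive steering gains more than one further unit of rate.

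\subsection{Open Problems and Conjectures}

We have not determined $\Cone(\HH)$ exactly for $r\ge2$, and for $r\le5$ our upper bound is just the packing bound $r/2$. The remaining gap of at most one is the price of making a relative error about $1/n$ in each of $n$ tensor factors. Part 2 of Theorem~\ref{thm:variants} suggests that the gap is an artifact of the proof.

\begin{conjecture}
For every channel of rank $r\ge1$, $\Cone(\HH)=(r+1)/4$.
\end{conjecture}

Our converse does not cover adaptive beams, or receivers with two or more chains.

\appendices

\section{Proof of Lemma~\ref{lem:kernel}; Kernel Decomposition}\label{app:kernel}

For flags $g,g'$ write $\Delta y=y'-y$, $\Delta p=p'-p$, $f=f(g,g')$ and $\tilde f=f(g',g)$. Note that $f+\tilde f=\langle\Delta p,\Delta y\rangle$. For a locally integrable kernel $E$ and complex test functions $v,v'\in C_c^\infty(\R^{2m+1})$, put
\[
E[v,v']=\iint\overline{v(g)}\,E(g,g')\,v'(g')\,dg\,dg',\qquad E[v]=E[v,v].
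\]
Constants in this appendix depend only on $m$.

\subsection{The Kernels and Their Size}

For $\alpha,\beta\in\R$ and $\eta>0$ define
\[
E_{\alpha,\beta,\eta}(g,g')=e^{i(\alpha f+\beta\tilde f)}\int_0^\infty\exp\Bigl(-\frac\eta2\bigl(t|\Delta y|^2+t^{-1}|\Delta p|^2\bigr)\Bigr)\frac{dt}{t}.
\]
The integral equals $\int_\R e^{-\eta|\Delta y||\Delta p|\cosh s}ds$. It is therefore at most $C(1+\ln_+\frac1\eta)\,Q$, where
\[
Q=1+\ln_+\frac1{|\Delta y|}+\ln_+\frac1{|\Delta p|}
\]
is locally integrable. Put
\[
G=1+\frac{\beta^2}{\eta^2},\qquad
\kappa=\frac{|\alpha+i\eta|\,|\beta+i\eta|}{\eta},\qquad
\psi(s)=(1+s^2)^{-m}.
\]
For $B,\Lambda\ge1$ define, integrating over $(\alpha,\beta,\eta)\in\R^2\times(0,\infty)$,
\[
\cP_B=\iiint\eta^{m/2}\psi(\kappa/B)\,E_{\alpha,\beta,\eta},\qquad
\cK_{B,\Lambda}=\iiint\eta^{m/2}\psi(\kappa/B)\,e^{-G/\Lambda^2}E_{\alpha,\beta,\eta}.
\]
We will show that $\cP_B$ is positive semidefinite, that $\cK_{B,\Lambda}$ approximates it with relative error about $\Lambda^{-2}$, and that $\cK_{B,\Lambda}$ is negligible when $|f|$ is much larger than $\Lambda/B$.

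Substitute $\alpha=\eta a$, $\beta=\eta a'$ and $\eta=Bs/\sqrt{(1+a^2)(1+a'^2)}$. Then $\kappa/B=s$, and
\[
\eta^{m/2}\psi(\kappa/B)\,d\alpha\,d\beta\,d\eta
=B^{m/2+3}\,\frac{s^{m/2+2}\psi(s)\,ds\,da\,da'}{[(1+a^2)(1+a'^2)]^{m/4+3/2}} .
\]
Since $m\ge5$, this measure has mass $O(B^{m/2+3})$, even with the extra factor $1+\ln_+\frac1\eta$. Both integrals thus converge absolutely, and
\begin{equation}\label{eq:size}
|\cP_B|,\ |\cK_{B,\Lambda}|\le CB^{m/2+3}Q .
\end{equation}

For fixed $\beta$ and $\eta$, the integrand depends on $\alpha$ only through
\[
e^{i\alpha f}\bigl(1+G(\alpha^2+\eta^2)/B^2\bigr)^{-m}.
\]
Move the contour to $\operatorname{Im}\alpha=\operatorname{sgn}(f)\,B/(2\sqrt G)$. The real part of the bracket falls by only $1/4$, so we gain a factor $C\exp(-B|f|/(2\sqrt G))$. Suppose that $|f|\ge\Lambda\ell^3/B$, where $\ell=\ln B$. If $\sqrt G\le\Lambda\ell$, this factor is at most $Ce^{-\ell^2/2}$. Otherwise $e^{-G/\Lambda^2}\le e^{-\ell^2}$. Hence
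\begin{equation}\label{eq:support}
|\cK_{B,\Lambda}|\le Ce^{-\ell^2/2}B^{m/2+3}Q\qquad\text{when }|f|\ge\Lambda\ell^3/B .
\end{equation}

\subsection{Diagonalization}

Put $\lambda=\alpha-\beta$, which we may assume nonzero, and $\omega=\beta+i\eta$. Define $\tau\in\R$ and $\varphi\in(0,\pi)$ by
\[
\frac{\omega}{\omega+\lambda}=e^{\tau\pm i\varphi},
\]
where the sign is that of $\lambda$. We show that for each test function $v$ there are functions $\nu_{\lambda,j}\ge0$, independent of $\omega$, such that
\begin{equation}\label{eq:diag}
E_{\alpha,\beta,\eta}[v]=|\omega(\omega+\lambda)|^{-m/2}\sum_{j\ge0}(\cos\varphi)^j\int_\R e^{i\tau T}\nu_{\lambda,j}(T)\,dT,
\end{equation}
with absolute convergence.

We have $\alpha f+\beta\tilde f=\lambda f+\beta\langle\Delta p,\Delta y\rangle$ and
\[
e^{i\beta\langle\Delta p,\Delta y\rangle-\eta|\Delta p|^2/(2t)}
=\Bigl(\frac{t}{2\pi\eta}\Bigr)^{m/2}\int_{\R^m}e^{-t|\xi'-\beta\Delta y|^2/(2\eta)}\,e^{i\langle\xi',\Delta p\rangle}\,d\xi' .
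\]
Let $V(y,\xi)=\iint v(y,p,z)\,e^{i(\lambda z+\langle\xi,p\rangle)}\,dp\,dz$, which is a Schwartz function. Integrate first over $p,z,p',z'$ and then over $t$. Since $|\xi'-\beta\Delta y|^2+\eta^2|\Delta y|^2=|\xi'-\omega\Delta y|^2$, the result is
\[
E_{\alpha,\beta,\eta}[v]=c_m\iiint\frac{\overline{V(y,\xi'+\lambda\Delta y)}\;V(y',\xi')}{|\xi'-\omega\Delta y|^{m}}\,dy\,dy'\,d\xi',
\]
with $c_m=\pi^{-m/2}\Gamma(m/2)$. The singularity has order $m$ in the $2m$ variables $(\xi',\Delta y)$, so it is integrable and Fubini's theorem applies.

Change variables to $\xi=\xi'+\lambda\Delta y$, $\xi'$ and $\zeta=\xi+\lambda y=\xi'+\lambda y'$. The Jacobian factor is $|\lambda|^{-2m}$. With $V_\zeta(\xi)=V((\zeta-\xi)/\lambda,\xi)$ we obtain
\[
E_{\alpha,\beta,\eta}[v]=\frac{c_m}{|\lambda|^{m}}\iiint\frac{\overline{V_\zeta(\xi)}\;V_\zeta(\xi')}{|(\omega+\lambda)\xi'-\omega\xi|^{m}}\,d\xi\,d\xi'\,d\zeta .
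\]
Put $\vartheta=\xi/|\xi|$, $\vartheta'=\xi'/|\xi'|$ and $s=\tau+\ln|\xi|-\ln|\xi'|$. Then
\[
|(\omega+\lambda)\xi'-\omega\xi|^2=2\,|\omega(\omega+\lambda)|\,|\xi|\,|\xi'|\,\bigl(\cosh s-\langle\vartheta,\vartheta'\rangle\cos\varphi\bigr).
\]
The binomial series has coefficients $a_j>0$ and gives
\[
\bigl(\cosh s-\langle\vartheta,\vartheta'\rangle\cos\varphi\bigr)^{-m/2}
=\sum_{j\ge0}a_j(\cos\varphi)^j\,\langle\vartheta^{\otimes j},\vartheta'^{\otimes j}\rangle\,(\cosh s)^{-m/2-j}.
\]
Also $(\cosh s)^{-m/2-j}=\int e^{isT}\mu_j(T)\,dT$ for a probability density $\mu_j$, which is proportional to $|\Gamma((m/2+j+iT)/2)|^2$ \cite[3.985]{GR}. This proves \eqref{eq:diag} with
\[
\nu_{\lambda,j}(T)=\frac{c_m\,a_j\,\mu_j(T)}{2^{m/2}|\lambda|^m}\int\Bigl|\int V_\zeta(\xi)\,|\xi|^{-m/2-iT}\,\vartheta^{\otimes j}\,d\xi\Bigr|^2d\zeta .
\]
Convergence is absolute because $\int(\int|V_\zeta(\xi)||\xi|^{-m/2}d\xi)^2d\zeta$ and $\sum_ja_j|\cos\varphi|^j$ are finite.

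\subsection{Positivity}

For fixed $\lambda$, the map $\omega\mapsto(\tau,\varphi)$ is a bijection from the upper half-plane onto $\R\times(0,\pi)$. Let $D=D_\varphi(\tau)=2(\cosh\tau-\cos\varphi)$. From $\omega+\lambda=\lambda/(1-e^{\tau\pm i\varphi})$ we get
\[
|\omega(\omega+\lambda)|=\frac{\lambda^2}{D},\qquad
\eta=\frac{|\lambda|\sin\varphi}{D},\qquad
d\beta\,d\eta=\frac{\lambda^2}{D^2}\,d\tau\,d\varphi .
\]
Consequently
\[
\kappa=\frac{|\lambda|}{\sin\varphi},\qquad G=\frac{e^\tau D}{\sin^2\varphi}.
\]
In particular $\kappa$ does not depend on $\tau$. Put
\[
\varrho_\lambda(\varphi)=|\lambda|^{2-m/2}(\sin\varphi)^{m/2}\,\psi\Bigl(\frac{|\lambda|}{B\sin\varphi}\Bigr),\qquad h_\varphi=D_\varphi^{-2}.
\]
Insert \eqref{eq:diag} into the definition of $\cP_B$, integrate over $\tau$, and pair $\varphi$ with $\pi-\varphi$. This gives
\begin{equation}\label{eq:slices}
\cP_B[v]=\int_\R\int_0^{\pi/2}\varrho_\lambda(\varphi)\sum_{j\ge0}(\cos\varphi)^j\int_\R\bigl(\widehat h_\varphi+(-1)^j\widehat h_{\pi-\varphi}\bigr)\,\nu_{\lambda,j}\,dT\,d\varphi\,d\lambda .
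\end{equation}

The Fourier transform of $1/D_\varphi$ is $\pi\sinh((\pi-\varphi)T)/(\sin\varphi\,\sinh\pi T)$ \cite[3.983]{GR}. So the functions $q_\pm=D_\varphi^{-1}\pm D_{\pi-\varphi}^{-1}$ satisfy
\[
\widehat q_+(T)=\frac{\pi}{\sin\varphi}\,\frac{\cosh((\pi/2-\varphi)T)}{\cosh(\pi T/2)},\qquad
\widehat q_-(T)=\frac{\pi}{\sin\varphi}\,\frac{\sinh((\pi/2-\varphi)T)}{\sinh(\pi T/2)}.
\]
Both are nonnegative for $\varphi\le\pi/2$, and both are at least $\varphi^{-1}e^{-\varphi|T|}$ for $\varphi\le\pi/4$. Now $h_\varphi+h_{\pi-\varphi}=(q_+^2+q_-^2)/2$ and $h_\varphi-h_{\pi-\varphi}=q_+q_-$. The convolution of $e^{-\varphi|T|}$ with itself is at least $\varphi^{-1}e^{-\varphi|T|}$. Therefore
\begin{equation}\label{eq:lower}
\widehat h_\varphi(T)\pm\widehat h_{\pi-\varphi}(T)\ge
\begin{cases}
c\,\varphi^{-3}e^{-\varphi|T|},&0<\varphi\le\pi/4,\\
0,&\pi/4<\varphi\le\pi/2.
\end{cases}
\end{equation}
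Every term of \eqref{eq:slices} is thus nonnegative. Since $\varrho_\lambda$ increases with $B$,
\begin{equation}\label{eq:psd}
\cP_B[v]\ge\cP_1[v]\ge0 .
\end{equation}

\subsection{Relative Approximation}

The form $(\cP_B-\cK_{B,\Lambda})[v]$ is given by \eqref{eq:slices} with $h_\varphi$ replaced by
\[
e_\varphi(\tau)=\frac{e^{2\tau}\,(1-e^{-G/\Lambda^2})}{G^2\sin^4\varphi},\qquad
G(\tau)=\frac{(e^\tau-e^{i\varphi})(e^\tau-e^{-i\varphi})}{\sin^2\varphi}.
\]
For real $\tau$ we have $|e^\tau-e^{\pm i\varphi}|\ge e^\tau\sin\varphi$. Adding to $\tau$ an imaginary part of modulus at most $(\sin\varphi)/10$ thus changes each of these two factors by a relative amount at most $1/10$. On that strip,
\[
|G(\tau)/G(\operatorname{Re}\tau)-1|\le0.21 .
\]
It follows that $\operatorname{Re}G>0$ and $|1-e^{-G/\Lambda^2}|\le\min\{2,|G|/\Lambda^2\}$ there. Also $e_\varphi$ is holomorphic on the strip and decays at both ends.

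Move the Fourier integral to the edge of the strip, and substitute $e^{\operatorname{Re}\tau}=\cos\varphi+s\sin\varphi$. Then $G(\operatorname{Re}\tau)=1+s^2$ and $e^{\operatorname{Re}\tau}\le\sqrt{1+s^2}$, so
\[
|\widehat e_\varphi(T)|\le\frac{Ce^{-|T|(\sin\varphi)/10}}{\sin^3\varphi}\int_\R\frac{\min\{1,(1+s^2)/\Lambda^2\}}{(1+s^2)^{3/2}}\,ds .
\]
The last integral is at most $C\Lambda^{-2}\ln(2\Lambda)$. For $0<\varphi\le\pi/2$ we conclude that
\[
|\widehat e_\varphi(T)|+|\widehat e_{\pi-\varphi}(T)|\le C\Lambda^{-2}\ln(2\Lambda)\,\varphi^{-3}e^{-\varphi|T|/20}.
\]
Compare this with the integrand of \eqref{eq:slices} at the angle $\varphi/20$. We have $\cos\varphi\le\cos(\varphi/20)$. We also have $\varrho_\lambda(\varphi)\le C\varrho_\lambda(\varphi/20)$, because $\sin\varphi\le20\sin(\varphi/20)$ and $\psi(s/20)\le20^{2m}\psi(s)$. By \eqref{eq:lower},
\begin{equation}\label{eq:relative}
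|(\cP_B-\cK_{B,\Lambda})[v]|\le C\Lambda^{-2}\ln(2\Lambda)\,\cP_B[v].
\end{equation}

\subsection{A Rank-One Lower Bound}

The kernel $\cP_1$ is continuous where $\Delta y$ and $\Delta p$ are nonzero. It is positive at such pairs when $f=\tilde f=0$, and these pairs exist because $m\ge2$. So its form is nonzero, and by \eqref{eq:psd} some test function $v_0$ has $\cP_1[v_0]=1$. Define $\phi_0(g)=\int\cP_1(g,g')v_0(g')\,dg'$. This function is not identically zero, since $\int\overline{v_0}\,\phi_0=1$.

For $g_0=(y_0,p_0,z_0)$, the map
\[
S_{g_0}(y,p,z)=(y+y_0,\ p+p_0,\ z+z_0+\langle p_0,y\rangle)
\]
sends $0$ to $g_0$ and preserves $\Delta y$, $\Delta p$, $f$, $\tilde f$ and Lebesgue measure. Hence $\phi_0(g)=\int\cP_1(0,g')v_0(S_gg')\,dg'$ is continuous. After composing $v_0$ with one of these maps, we may assume $\phi_0(0)\ne0$. Choose $\rho\le1$ so that $|\phi_0-\phi_0(0)|\le|\phi_0(0)|/2$ on the ball of radius $2\rho$. The Cauchy--Schwarz inequality and \eqref{eq:psd} give
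\begin{equation}\label{eq:rankone}
\cP_B[v]\ge|\cP_1[v,v_0]|^2=\Bigl|\int\overline v\,\phi_0\Bigr|^2 .
\end{equation}

\subsection{The Finite Matrices}

Fix a smooth probability density on the unit ball of $\R^{2m+1}$. For $g\in\cG$, let $v_g$ be its rescaling to the ball of radius $1/B$ about $g$. On the support of $v_g\otimes v_{g'}$, the function $f$ is within $C/B$ of $f(g,g')$. The average of $Q$ against $v_g\otimes v_{g'}$ is at most $C\ell$. Define
\[
P(g,g')=\cP_B[v_g,v_{g'}]+\mathbf 1\{g=g'\}.
\]
By \eqref{eq:psd}, $P$ is Hermitian and $P\succeq I$. By \eqref{eq:rankone}, property (iv) holds with $\phi(g)=\int v_g\phi_0$.

For $1\le\Lambda\le B$, let
\[
K_\Lambda(g,g')=\cK_{B,\Lambda}[v_g,v_{g'}]+\mathbf 1\{g=g'\}\qquad\text{if }|f(g,g')|\le2\Lambda\ell^3/B,
\]
and let $K_\Lambda(g,g')=0$ otherwise. By \eqref{eq:support}, the deleted entries form a matrix of norm at most $C|\cG|\ell B^{m/2+3}e^{-\ell^2/2}$, which is below $B^{-2}$ for large $B$. Its $\|\cdot\|_P$ norm is no larger, since $P\succeq I$. Now apply \eqref{eq:relative} to complex linear combinations of the $v_g$. The operator norm of a matrix is at most twice its numerical radius, so
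\[
\|P-K_\Lambda\|_P\le C\ell\Lambda^{-2}.
\]

Finally, let $J=\lceil\log B\rceil$ and $d_k=(2^{k+1}\ell^3/B)^2$, and set
\[
P_0=K_1,\qquad P_k=K_{2^k}-K_{2^{k-1}}\quad(0<k<J),\qquad P_J=P-K_{2^{J-1}} .
\]
These matrices sum to $P$. Property (i) holds by construction for $k<J$, and it is vacuous for $k=J$ because $f^2\le16\le d_J$. We have $\|P_k\|_P\le C\ell\,4^{-k}$, which gives (ii). By \eqref{eq:size}, every entry of every $P_k$ has modulus at most $C\ell B^{m/2+3}$, which gives (iii). \qed

\section{Proof of Lemma~\ref{lem:layers}; Layered Sets}\label{app:layers}

Let $N>L$ and $R^{2^{-L}}\ge2$. We show by induction on $L$ that the ball of radius $R$ in $\R^N$ contains at least $\prod_{l=1}^L(R^{2^{-l}}/6)^{N-l}$ points with the stated property, with $1$ in place of $\log n$. For $L=0$ take the origin alone.

Choose a maximal $3\sqrt R$-separated set on the sphere of radius $R/2$. The balls of radius $3\sqrt R$ about its points cover the sphere. Projecting onto a hyperplane and comparing volumes shows that it has at least $(\sqrt R/6)^{N-1}$ points.

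To each of its points $v$ add the $(L-1)$-layer set of radius $\sqrt R$ in $v^\perp$, and give the resulting points the extra test vector $v/|v|$. These points have norm at most $\sqrt{R^2/4+R}\le R$. Points with the same center are separated by induction. For points $v+a$ and $v'+a'$ with $|v-v'|=s\sqrt R$ and $s\ge3$,
\[
\Bigl\langle\frac{v}{|v|},\,v+a-v'-a'\Bigr\rangle=\frac{|v-v'|^2-2\langle v-v',a'\rangle}{R}\ge s^2-2s\ge1 .
\]
This completes the induction.

Take $N=kn$ and $R=\sqrt n/\log n$, and dilate the set by $\log n$. Translate it by a uniform random vector from a ball of radius $C\sqrt n$, with $C$ large. That ball has volume $2^{O(n)}$, so each point lands in $I^{kn}$ with probability at least $2^{-O(n)}$. Some translate keeps that fraction of the points, and translation does not affect their differences. \qed

\end{document}
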